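# Singularity-Free Body Frames and Sliding Mode Control for Controllable Mechanical Systems with Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding mode controllers on a trivial principal bundle steer the pose $g\in G$ through the shape $r\in M$ by inverting the local form of the connection. They therefore assume that this form is onto at every shape. The form, however, depends on the choice of body frame. We prove that, for a controllable system with connected group $G$ and closed connected shape manifold $M$, a frame satisfying the assumption exists if and only if $M$ carries $\dim G$ pointwise independent vector fields. No Lie bracket rank condition is required. If moreover $\dim M\geq3$ and the system is controllable on every connected open set of shapes, as controllable analytic systems are, the frame can be taken arbitrarily close to the given one. Under these conditions, and with fully actuated shape, a static sliding mode law tracks every $C^2$ pose trajectory, feasible or not, with any prescribed asymptotic accuracy, from initial errors in the basin of a kinematic controller. The frames are obtained by an existence proof. If the original connection is singular somewhere, their conditioning necessarily deteriorates as the accuracy increases.

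## 1. Introduction

Free-floating robots, spacecraft with internal rotors, and many swimming or crawling robots change their pose by changing their shape. At zero momentum the two motions are related by $g^{-1}\dot g=-A(r)\dot r$, where $A$ is the local form of a principal connection (Bloch et al., 1996). Espindola and Tang (2025) used this structure to place the reaching stage of a sliding mode controller on the shape space and the sliding stage on the group. Their design for unconstrained systems needs a right inverse of $A(r)$ at every shape.

This requirement holds for three independent reaction wheels, but it often fails for articulated systems. In space robotics, rank losses of this kind are called dynamic singularities (Papadopoulos and Dubowsky, 1993). For an arm on a fixed base, singularities are forced by topology: every smooth map from a torus of joint angles to $SO(3)$ has one (Gottlieb, 1986).

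The rank of $A$ is not intrinsic, because the body frame may be redefined as a function of the shape. This freedom has been used to make $A$ small (Hatton and Choset, 2011) and to construct flat outputs (Welde et al., 2022). We ask when it can remove every singularity.

The closest work in control is the transverse function approach of Morin and Samson (2001, 2003). Under the Lie algebra rank condition, it recovers the missing directions by offsetting the pose with a function of auxiliary oscillator states. The closest work in geometry is the $h$-principle for maps transverse to bracket-generating distributions. It was proposed by Gromov (1986) and proved for analytic distributions by del Pino and Shin (2020) and for smooth ones of constant growth by Bhowmick (2022). These results produce maps into the configuration manifold. A body frame must be a *section* over the shape space, and a small perturbation of a section among maps need not be a section. Bracket generation also fails wherever the connection is flat, as it is during the stance phase of a legged robot (Prasad et al., 2023).

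This paper makes three contributions.

1. For a controllable connection over a closed connected manifold $M$, we show that a singularity-free frame exists exactly when $M$ has $\dim G$ independent vector fields. The connection may be flat outside an arbitrarily small set.
2. When, in addition, $\dim M\ge3$ and the connection is locally controllable, we show that the frame can be chosen arbitrarily close to the given one.
3. In such a frame the design of Espindola and Tang applies to systems with fully actuated shape whose original connection is singular, even at every shape. It needs no controller states and no feasibility or excitation condition on the reference.

The proof first constructs a frame near the skeleton of a triangulation by holonomic approximation, and then fills the remaining spherical shells. Leaving holes to be filled is a standard plan for $h$-principles on closed manifolds, as in Thurston (1974). Our filling combines a one-sided version of the corrugation of Kuiper (1955) with conjugated flows, as used by Sussmann (1973) and Agrachev and Caponigro (2009). Its use of fast internal loops resembles the plugs of Wilson (1966).

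Section 2 describes the systems, and Section 3 states the results on frames. Section 4 proves them for $\dim M\geq3$. Section 5 gives the controller, Section 6 gives examples, and Section 7 concludes. Two-dimensional shape spaces are treated in the Appendix.

### 1.1 Notation

All data are smooth unless stated otherwise. A closed manifold is compact and has no boundary. The group $G$ is connected, has identity $e$ and Lie algebra $\mathfrak g$, and has dimension $k\ge1$. We fix an inner product on $\mathfrak g$ and the associated left-invariant distance on $G$. For a map $u$ into $G$, we write $\delta u=u^{-1}du$. The Moore–Penrose inverse is denoted by $(\cdot)^\dagger$.

## 2. Mechanical systems on principal fiber bundles

### 2.1 Motion equations

Let $Q=G\times M$, with $M$ closed, connected and of dimension $m$. With fully actuated shape and no external force along the group, the reduced equations are

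$$
\xi=g^{-1}\dot g=-A(r)\dot r+I^{-1}(r)p,\qquad \dot p=\mathrm{ad}^*_\xi p,\qquad \nabla_{\dot r}\dot r=f_0(r,\dot r,p)+f+d. \tag{1}
$$

Here $I$ is the locked inertia, $p$ is the body momentum, and $\nabla$ is the Levi-Civita connection of the reduced mass metric. The term $f_0$ is known, $f$ is the control, and $d$ is a measurable disturbance with $|d|\leq\bar d$. Purely kinematic nonholonomic systems have the same form, with $p=0$ and $A$ the nonholonomic connection.

### 2.2 Body frames

A map $h:M\to G$ defines a new pose $\hat g=g\,h(r)$, which satisfies

$$
\hat g^{-1}\dot{\hat g}=-A^h\dot r+\mathrm{Ad}_{h^{-1}}I^{-1}p,\qquad A^h=\mathrm{Ad}_u(\delta u+A),\qquad u=h^{-1}. \tag{2}
$$

**Definition 2.1 (Singularity-free frame).** A map $u$ is *regular* if $\delta u+A$ is onto $\mathfrak g$ at every point of its domain. The frame $h$ is *singularity-free* if $h^{-1}$ is regular on $M$.

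A change of gauge by a $G$-valued map $\gamma$ replaces $A$ by $\mathrm{Ad}_\gamma(\delta\gamma+A)$ and $u$ by $u\gamma^{-1}$. It multiplies $\delta u+A$ by $\mathrm{Ad}_\gamma$, so it preserves regularity.

On a product $N\times\mathbb R$ with coordinates $(x,t)$, solving $\gamma^{-1}\partial_t\gamma=-A(\partial_t)$ removes the $dt$ component. In this *temporal gauge*, the connection is a family $(a_t)$ of $\mathfrak g$-valued one-forms on $N$.

### 2.3 Controllability

For a piecewise smooth path $c$, let $T(c)$ be the final value of the solution of $T^{-1}\dot T=-A(\dot c)$ starting at $e$. The curvature is $\Omega(v,w)=dA(v,w)-[Av,Aw]$. A *curvature transported along $c$* is a vector $\mathrm{Ad}_{T(c)}\Omega(v,w)$, with $v,w$ tangent at the end of $c$. The holonomy group at $r_0$ consists of the elements $T(c)$ for loops $c$ at $r_0$.

**Definition 2.2 (Controllability).** The connection is *controllable* if its holonomy group is $G$, that is, if closed gaits produce every pose at zero momentum. It is *locally controllable* if its restriction to every nonempty connected open set is controllable.

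We use the following facts (Kobayashi and Nomizu, 1963, Chapter II).

- The holonomy algebra $\mathfrak h$ at $r_0$ is spanned by the curvatures transported along paths from $r_0$ (the Ambrose–Singer theorem). Controllability is equivalent to $\mathfrak h=\mathfrak g$.
- Over a contractible base, the holonomy group is connected, and the connection is $\mathfrak h$-valued in some gauge.
- A controllable analytic connection is locally controllable.

For a Riemannian base, call a connection *$\ell$-generating* if, from every point, the curvatures transported along paths shorter than $\ell$ span $\mathfrak g$. A controllable connection on a closed connected manifold is $\ell$-generating for some finite $\ell$.

**Lemma 2.3 (Short paths).** *Suppose a connection is controllable on an open geodesic ball of radius $\rho$, smaller than the injectivity radius. Then the curvatures transported along paths from the center of length less than $(3k+1)\rho$ span $\mathfrak g$.*

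**Proof.** Let $V_j$ be the span obtained from paths in the ball shorter than $(3j+1)\rho$. Then $V_j=V_{j+1}$ for some $j\le k$. Hence $\mathrm{Ad}_{T(c)}$ preserves $V_j$ for every loop $c$ in the ball, based at the center, that is shorter than $3\rho$.

The holonomy of any loop in the ball is a product of such holonomies: cut the loop into short arcs and join their ends radially to the center. Thus $V_j$ is $\mathrm{Ad}_G$-invariant. It contains the radially transported curvatures, hence all curvatures transported within the ball. Therefore $V_j=\mathfrak g$. ∎

## 3. Singularity-free frames

### 3.1 Problem formulation

**Problem P1.** Decide whether a controllable connection admits a singularity-free frame.

**Problem P2.** Find such a frame arbitrarily close to the given one, so that tracking with $\hat g$ gives accurate tracking with $g$.

### 3.2 Main results

**Theorem 3.1 (Existence of frames).** *Let $A$ be a controllable connection over a closed connected manifold $M$. A singularity-free frame exists if and only if $M$ carries $k=\dim G$ pointwise linearly independent vector fields.*

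**Theorem 3.2 (Small changes of frame).** *Suppose that such vector fields exist, that $m\geq3$, and that $A$ is locally controllable. Then, for every $\varepsilon>0$, there is a singularity-free frame with $\operatorname{dist}(h(r),e)<\varepsilon$ for all $r\in M$.*

Necessity in Theorem 3.1 follows by applying $(A^h)^\dagger$ to a basis of $\mathfrak g$.

Controllability cannot be omitted. If $A=0$, a regular map is a submersion $M\to G$. None exists when $G$ is noncompact, or when $M$ is a torus and $G=SO(3)$.

### 3.3 Two results from the theory of the h-principle

We use two known results in the following forms. A formal solution of a first-order relation is a section of the 1-jet bundle lying in the relation. It is holonomic if it is the 1-jet of a map.

**(H1) Holonomic approximation** (Eliashberg and Mishachev, 2002, Theorem 3.1.1). Let $K\subset M$ be a polyhedron of positive codimension and $F$ a section of $J^1(M,G)$. There are an arbitrarily $C^0$-small diffeomorphism $\phi$ of $M$ and a map $u$, defined near $\phi(K)$, whose 1-jet is arbitrarily close to $F$ there.

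**(H2) Local $h$-principle on a product** (Gromov, 1986, §2.2.3; Eliashberg and Mishachev, 2002, §8.3). Let $V$ be compact, possibly with boundary. Consider an open first-order relation for maps $V\times\mathbb R\to G$ that is invariant under all diffeomorphisms $(v,s)\mapsto(v,\phi(v,s))$. Suppose a formal solution near $V\times\{0\}$ is holonomic near $\partial V\times\{0\}$. Then there is a genuine solution near $V\times\{0\}$ that agrees with it near $\partial V\times\{0\}$ and whose values are arbitrarily close to its values.

## 4. Construction of the frames

Throughout this section, $N$ is a sphere of dimension $m-1\geq2$ with a fixed Riemannian metric.

### 4.1 Fronts and passages

Let $a$ be a $\mathfrak g$-valued one-form on $N$. A pair of maps $u:N\to G$ and $n:N\to\mathfrak g$ is a *front for $a$* if

$$
(\delta u+a)(T_xN)+\mathbb R\,n(x)=\mathfrak g\qquad\text{for all }x\in N. \tag{3}
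$$

In temporal gauge, a map $U(x,t)$ is regular exactly when each $U_t$, together with its velocity $U_t^{-1}\partial_tU_t$, is a front for $a_t$.

Two fields $n,n'$ are *on the same side* if $(u,(1-s)n+sn')$ is a front for all $s\in[0,1]$. This imposes nothing where $\delta u+a$ is onto. Elsewhere it says that $n$ and $n'$ lie in the same open half-space bounded by the range of $\delta u+a$. It is therefore an equivalence relation, and it is unaffected by positive rescaling.

The pair $(u,n)$ is *$R$-robust* if (3) holds at every $x$ for every linear map $a:T_xN\to\mathfrak g$ of norm at most $R$. All these conditions are open for the $C^1$ topology on $u$ and the $C^0$ topology on the other data.

**Definition 4.1 (Passage).** A *passage* from $(u,n)$ to $(u',n')$ for a family $(a_t)_{t_0\le t\le t_1}$ is a continuous map $U:N\times[t_0,t_1]\to G$, smooth on each interval of a finite partition, such that:

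1. $U_{t_0}=u$ and $U_{t_1}=u'$;
2. $U$ is regular on each closed interval of the partition;
3. the two velocities at each break are on the same side;
4. the initial and final velocities are on the same side as $n$ and $n'$, respectively.

Passages can be concatenated. We also use two further operations.

*Rounding.* At a break $t=0$ with velocities $n_\pm$, write $U=U_0\exp Y$, where

$$
Y=\tfrac12t(n_++n_-)+\tfrac12|t|(n_+-n_-)+Y_1 .
$$

Here $Y_1$ is $C^1$ and vanishes to first order at $t=0$. On a short interval, replace $|t|$ by a smooth function with slope in $[-1,1]$. The spatial derivative stays close to that of $U_0$, and the velocity stays close to the segment $[n_-,n_+]$. The resulting $C^1$ map is regular, and so is any smooth map sufficiently $C^1$-close to it. Thus a break can be removed by a $C^0$-small change near it.

*Compression.* Rescaling time multiplies the velocity by a positive constant. Hence a passage for a constant family $a$ gives a passage, on an arbitrarily short interval, for every family sufficiently close to $a$.

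### 4.2 Making fronts robust

**Lemma 4.2 (Inflation).** *Let $(u_\tau,n_\tau)$ be fronts for $a_\tau$, depending smoothly on $\tau\in[0,1]$. For any $R,\eta>0$ there are*

- *a smooth family of $R$-robust pairs $(u'_\tau,n'_\tau)$, with $u'_\tau$ within $\eta$ of $u_\tau$;*
- *a passage for the constant family $a_0$ from $(u_0,n_0)$ to $(u'_0,n'_0)$, staying within $\eta$ of $u_0$;*
- *a passage for the constant family $a_1$ from $(u'_1,n'_1)$ to $(u_1,n_1)$, staying within $\eta$ of $u_1$.*

**Proof.** Let $\mathbf e$ be the unit vector of the second summand of $TN\oplus\mathbb R$. Define the surjections

$$
L_\tau(w+y\mathbf e)=(\delta u_\tau+a_\tau)w+y\,n_\tau .
$$

Say that the family has *margin $\kappa$ for a metric $\mathsf q$* on $N$ if $|\lambda\circ L_\tau|_{\mathsf q\oplus1}>\kappa$ at all points, for all $\tau$ and all unit $\lambda\in\mathfrak g^*$. It has some margin $\kappa>0$ for the fixed metric $\mathsf q_0$. We describe a step that enlarges the metric and keeps the margin.

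*The profile.* For $b\geq0$, let $\Gamma_b(\theta)$ parametrize the plane curve $y=b\sin z$ at constant speed $S(b)$, with

$$
\Gamma_b(0)=0,\qquad \Gamma_b(\theta+2\pi)=\Gamma_b(\theta)+(2\pi,0).
$$

It is smooth in $(b,\theta)$. Moreover $\Gamma_0(\theta)=(\theta,0)$, $S\geq1$, and $S(b)\to\infty$ as $b\to\infty$. For $s\in[0,1]$, set

$$
C=(C^1,C^2)=\Gamma_{sb}(\theta)+\big(0,\ s(1-2\tau)(1+b)\big).
$$

Since $C^2=s[(1-2\tau)(1+b)+b\sin C^1]$, we have

$$
\det(\partial_\theta C,\partial_sC)=\partial_\theta C^1\,\big[(1-2\tau)(1+b)+b\sin C^1\big]. \tag{4}
$$

This is positive for $\tau=0$ and negative for $\tau=1$.

*One step.* Suppose the family has margin $\kappa$ for $\mathsf q$. Let $\varphi$ be a coordinate function of a chart, $v$ its unit $\mathsf q$-gradient, and $b\geq0$ a function compactly supported in the chart. Choose a positive function $\rho$ on $N$ equal to $1/|d\varphi|_{\mathsf q}$ on the support of $b$. For large $\nu$, put

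$$
X=\frac{\rho}{\nu}\big[(C^1-\theta)v+C^2\mathbf e\big]_{\theta=\nu\varphi(x),\ b=b(x)},\qquad u_{\tau,s}=u_\tau\exp(L_\tau X).
$$

Where $b=0$, the formula reads $X=\rho s(1-2\tau)\mathbf e/\nu$. It therefore extends smoothly to all of $N$.

Identify the plane of $C$ with $\operatorname{span}(v,\mathbf e)$. Let $J_s$ fix $\ker d\varphi\subset TN$, send $v$ to $\partial_\theta C$, and send $\mathbf e$ to the upward unit normal of the curve. Put $J_s=\mathrm{Id}$ where $b=0$, and define $n_{\tau,s}=L_\tau J_s\mathbf e$. Because $C-(\theta,0)$ is periodic in $\theta$, we have, uniformly,

$$
\delta u_{\tau,s}+a_\tau=L_\tau J_s|_{TN}+O(1/\nu),\qquad
\nu\,u_{\tau,s}^{-1}\partial_su_{\tau,s}=\rho L_\tau\partial_sC+O(1/\nu). \tag{5}
$$

The maps $J_s$ and their inverses are bounded independently of $\nu$. Thus $(u_{\tau,s},n_{\tau,s})$ is a front for $a_\tau$ when $\nu$ is large. At $s=0$ it is the original front.

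For $\tau=0$, (4) gives a positive lower bound for the normal component of $\partial_sC$. By (5), the velocity is then on the same side as $n_{0,s}$ for large $\nu$. Hence $s\mapsto u_{0,s}$ is a passage. For $\tau=1$ the sign is opposite, so the reversed path is a passage.

Finally, $J_1$ is an isometry from $\mathsf q'\oplus1$ to $\mathsf q\oplus1$, where

$$
\mathsf q'=\mathsf q+(S(b)^2-1)\,d\varphi^2/|d\varphi|_{\mathsf q}^2 .
$$

By compactness and the strict inequality defining the margin, the family at $s=1$ has margin $\kappa$ for $\mathsf q'$ when $\nu$ is large.

*Iteration.* Cover $N$ by finitely many compact subsets of charts. Perform the step for each coordinate of each chart, with $b$ large on the corresponding compact set. For any prescribed $\Lambda$, this gives a family $(u'_\tau,n'_\tau)$ with margin $\kappa$ for a metric at least $\Lambda^2\mathsf q_0$. If $|\lambda|=1$ and $\lambda(n'_\tau(x))=0$, then at $x$

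$$
|\lambda\circ\delta u'_\tau|_{\mathsf q_0}>\Lambda\kappa-\sup|a_\tau| .
$$

For large $\Lambda$ this exceeds $R$, which proves robustness. Each step moves the maps by $O(1/\nu)$, so the total displacement can be kept below $\eta$. Concatenating the passages completes the proof. ∎

### 4.3 Moving fronts by holonomy

A homotopy of fronts is usually not a passage, because its velocity need not lie on the required side. The next lemma lets holonomy supply the motion in the wrong direction.

**Lemma 4.3 (Ratchet).** *Let $a$ be $\ell$-generating on $N$. There is $R_0\geq\sup|a|$ with the following property. For every smooth family $(u_\tau,n_\tau)$ of $R_0$-robust pairs, there is a passage $U$ for the constant family $a$ from $(u_0,n_0)$ to $(u_1,n_1)$.*

*Given $\eta>0$, it can be chosen so that each point $(U(y,t),y)$ is within $\eta$ of a point $(u_\tau(c(0))T(c),\,c(1))$, for some $\tau$ and some path $c$ shorter than $\ell$.*

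**Proof.** A vector field $X$ on $N$ has the horizontal lift $X^\sharp(g,x)=(-g\,a(X),X)$ on $G\times N$. Call the flow of a time-dependent lift a *horizontal isotopy*. It has the form

$$
\Phi_t(g,x)=(gT_t(x),\Psi_t(x)).
$$

Put $a^{\Phi_t}=\mathrm{Ad}_{T_t}(\delta T_t+\Psi_t^*a)$, a one-form on $N$. Given $W:N\times[0,1]\to G$, define $U$ by

$$
U(\Psi_t(x),t)=W(x,t)T_t(x). \tag{6}
$$

The diffeomorphism $(x,t)\mapsto(\Psi_t(x),t)$ pulls $\mathrm{Ad}_U(\delta U+a)$ back to $\mathrm{Ad}_W(\delta W+a^{\Phi_t})$. No additional $dt$ term appears, because $\Phi_t$ is horizontal. Thus $U$ is regular for $a$ exactly when $W$ is regular for the family $a^{\Phi_t}$.

*Step 1: choice of $R_0$.* Consider the fields $(\Phi_1^{-1})_*X^\sharp$, where all trajectories of $\Psi_t$ are shorter than $\ell$. We claim that their values span the tangent space at every point $(e,x)$.

Their span contains the horizontal space. A smooth path $c$ from $x$, shorter than $\ell$, is a trajectory of a time-dependent field whose maximum norm at time $t$ is arbitrarily close to $|\dot c(t)|$. Let $\Phi$ be the corresponding horizontal isotopy. Follow $\Phi$ by a short flow of $X^\sharp$ and differentiate with respect to its duration. This shows that the span contains the value at $(e,x)$ of

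$$
(\Phi_1^{-1})_*\big([X^\sharp,Y^\sharp]-[X,Y]^\sharp\big).
$$

That value is the vertical vector $-\mathrm{Ad}_{T(c)}\Omega(X,Y)$. Such vectors span $\mathfrak g$, which proves the claim.

By $G$-invariance and compactness, finitely many fields $Y_j=((\Phi^j_1)^{-1})_*X_j^\sharp$ span the tangent space everywhere. Set

$$
R_0=1+\max_{j,t,x}|a^{\Phi^j_t}(x)|.
$$

*Step 2: small vertical displacements.* Given the family of robust pairs, put

$$
z_\tau=u_\tau^{-1}\partial_\tau u_\tau-n_\tau .
$$

Write the invariant vertical field $(g\,z_\tau(x),0)$ as $\sum_jc_{j,\tau}(x)Y_j$, with smooth coefficients.

The time-$\epsilon$ flow of $c_{j,\tau}Y_j$ is the end of a horizontal isotopy. To obtain it, run $\Phi^j$, flow for time $\epsilon$ along the lift of $(c_{j,\tau}\circ(\Psi_1^j)^{-1})X_j$, and run $\Phi^j$ backwards. Concatenate these isotopies over $j$, and parametrize the result smoothly so that it is stationary near both ends.

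This gives a horizontal isotopy $\Phi$ whose end map satisfies

$$
T_1=\exp(\epsilon z_\tau+O(\epsilon^2)),\qquad \Psi_1=\mathrm{Id}+O(\epsilon^2) \tag{7}
$$

in $C^1$, uniformly in $\tau$. At every time, $\Phi_t$ is $O(\epsilon)$-close in $C^1$ to one of the maps $\Phi^j_s$. Therefore $|a^{\Phi_t}|\leq R_0$ for small $\epsilon$, whatever the size of $z_\tau$.

*Step 3: a passage from $\tau$ to $\tau+\epsilon$.* Apply (6) with $W=u_\tau\exp(\epsilon^2t\,n_\tau)$. For small $\epsilon$, the pairs $(W_t,n_\tau)$ are $R_0$-robust, and the velocity of $W$ is $\epsilon^2n_\tau$. Hence $U$ is regular. It starts at $u_\tau$ with velocity $\epsilon^2n_\tau$. By (7), it ends at

$$
w=u_\tau\exp(\epsilon z_\tau+O(\epsilon^2))
$$

with velocity $\epsilon^2(n_\tau+O(\epsilon))$.

Continue along $w\exp(t\zeta)$, $0\le t\le1$, where

$$
\zeta=\log(w^{-1}u_{\tau+\epsilon})=\epsilon\,(n_\tau+O(\epsilon)).
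$$

These estimates hold in $C^1$, so this second piece is regular too. At the break and at both ends, the maps are $C^1$-close to $u_\tau$ and the velocities are positive multiples of $n_\tau+O(\epsilon)$. All side conditions therefore hold.

Take $1/\epsilon$ to be a large integer and concatenate these passages. The last assertion of the lemma follows from (6) and the closeness of $\Phi_t$ to the maps $\Phi^j_s$. ∎

### 4.4 Controllable slices

In temporal gauge, the connection induced on a graph $t=\psi(x)$ is

$$
a^\psi(x)=a_{\psi(x)}(x).
$$

It involves no derivative of $\psi$.

**Lemma 4.4 (Controllable graph).** *Let $\Delta$ be an open disc of dimension at least two, and suppose $(a_t)$ is controllable on $\Delta\times(0,1)$. There is a function $\psi:\Delta\to(0,1)$, equal to $1/2$ outside a compact set, such that $a^\psi$ is controllable on $\Delta$.*

**Proof.** Among functions equal to $1/2$ outside a compact set, choose $\psi$ for which the holonomy algebra $\mathfrak h$ of $a^\psi$ has maximal dimension. Let $H$ be the corresponding connected subgroup. After a gauge change independent of $t$, we may assume that $a^\psi$ is $\mathfrak h$-valued. Fix finitely many paths from a base point whose transported curvatures span $\mathfrak h$.

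Suppose $\mathfrak h\neq\mathfrak g$. Since the connection on the product is controllable, $a_t(x)w\notin\mathfrak h$ for some $x,t,w$. This condition is open, so we may take $x$ off the fixed paths. Choose coordinates centered at $x$ with $w=\partial_1$, and a small cube of half-side $\rho$ that misses those paths.

Put $\psi'=(1-\chi)\psi+\chi t$, where $0\leq\chi\leq1$ is supported inside the cube and equals one on the concentric cube of half-side $\rho-\rho^2$. The holonomy algebra of $a^{\psi'}$ still contains $\mathfrak h$. By maximality, its holonomy group is $H$.

For $0\le s\le\rho$, let $T_s$ be the transport of $a^{\psi'}$ across the cube along the line parallel to $\partial_1$ through $(0,s,0,\dots,0)$. This segment can be completed to a loop at the base point by paths outside the open cube, where the connection is $\mathfrak h$-valued. Thus $T_s\in H$.

A smooth curve of $G$ with values in $H$ is smooth in $H$. Since $a^{\psi'}$ is bounded on the cube independently of $\rho$, the curve $T_s$ stays within $O(\rho)$ of $e$. Transport along the boundary segment $s=\rho$ joins $e$ to $T_\rho$ by an equally small curve in $H$. Hence, for small $\rho$, the point $T_0$ lies in the local leaf of $H$ through $e$. Therefore $\log T_0\in\mathfrak h$, even if $H$ is not closed. But

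$$
\log T_0=-2\rho\,a_t(x)w+O(\rho^2),
$$

which is a contradiction for small $\rho$. ∎

### 4.5 Filling a shell

**Proposition 4.5 (Shell filling).** *Let $(a_t)_{0\le t\le1}$ be controllable on $N\times(0,1)$, and let $(u_\tau,n_\tau)$ be a smooth family of fronts for $a_\tau$. There is a smooth passage $U$ for $(a_t)$ from $(u_0,n_0)$ to $(u_1,n_1)$.*

*If the connection is locally controllable and $\eta>0$, one can also arrange that every $U(x,t)$ is within $\eta$ of $u_\tau(x)$ for some $\tau$.*

**Proof.** Finitely many paths witness controllability. Remove from $N$ a point outside their projections, and apply Lemma 4.4 to the remaining disc. This gives a graph over $N$ whose connection is $\ell$-generating for some $\ell$.

In the locally controllable case, $\ell$ can be made as small as desired. Choose a maximal $2\rho$-separated set in $N$, and apply Lemma 4.4 over each of the disjoint balls of radius $\rho$ about its points. By Lemma 2.3, the resulting graph is $(3k+3)\rho$-generating.

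Reparametrize the lines $\{x\}\times[0,1]$, identically near their ends, so that the graph becomes $t=1/2$. This preserves the temporal gauge, the forms $a_0,a_1$, and $\sup|a_t|$. Take $R_0$ from Lemma 4.3 for the middle slice, and let $R\geq\max(R_0,\sup|a_t|)$.

Apply Lemma 4.2, with this $R$, to the original family of fronts. For small $s_0>0$, the pairs

$$
(u'_0\exp(sn'_0),\,n'_0),\qquad (u'_1\exp(-sn'_1),\,n'_1),\qquad 0\le s\le s_0,
$$

are $R$-robust. Their endpoints at $s=s_0$ are thus joined by a smooth family of $R$-robust pairs. Now concatenate five passages:

1. the inflation from $u_0$ to $u'_0$, compressed near $t=0$;
2. the path $u'_0\exp(sn'_0)$, with $s$ increasing to $s_0$;
3. the passage of Lemma 4.3 to $u'_1\exp(-s_0n'_1)$, compressed near $t=1/2$;
4. the path $u'_1\exp(-sn'_1)$, with $s$ decreasing to zero;
5. the passage from $u'_1$ to $u_1$, compressed near $t=1$.

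The second and fourth occupy the remaining time intervals. They are regular there by robustness. Round the breaks and return to the original coordinates.

For the last assertion, transport along a path shorter than $\ell$ changes the group coordinate by at most $\ell\sup|a_t|$. Along such a path, the original $u_\tau$ changes by at most $\ell\sup|\delta u_\tau|$. Both suprema are fixed before $\ell$ is chosen. All other displacements can afterwards be made arbitrarily small. ∎

### 4.6 Proof of Theorems 3.1 and 3.2 for $m\geq3$

*Step 1: controllable shells.* Triangulate $M$. Let $K$ consist of the $(m-1)$-skeleton and the barycenters of the $m$-simplices. Each component of $M\setminus K$ is diffeomorphic to $N\times\mathbb R$. We arrange that each is controllable.

Choose finitely many paths from one point whose transported curvatures span $\mathfrak g$. Traversing each out and back gives a single path such that the curvatures transported along its initial segments span $\mathfrak g$. This property survives perturbations that are uniformly small and have $L^1$-small derivative.

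Since $m\ge3$, general position gives pairwise disjoint embedded arcs with this property, one for each $m$-simplex. Each arc can be shrunk into a small ball by a diffeomorphism supported near it. These balls can then be moved into the respective punctured simplices. Pulling back the triangulation, we may assume that each component of $M\setminus K$ contains one of the arcs.

*Step 2: a solution near the skeleton.* The $k$ independent vector fields give a bundle surjection $B:TM\to\mathfrak g$. Apply (H1) to the formal jet with value $e$ and derivative $B-A$. We obtain $u$ near $\phi(K)$, with $u$ close to $e$ and $\delta u+A$ close to $B$. For small $\phi$, each component of $M\setminus\phi(K)$ still contains its arc.

Let $\chi$ be a cutoff equal to one near $\phi(K)$ and supported in the domain of $u$. The form

$$
\beta=\chi(\delta u+A)+(1-\chi)B
$$

is onto everywhere. Replace $u$ by the globally defined map $\exp(\chi\log u)$. Then $u$ is close to $e$ on $M$, and $\beta=\delta u+A$ near $\phi(K)$.

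Write a component of $M\setminus\phi(K)$ as $N\times\mathbb R$, with the arc and the support of $\beta-\delta u-A$ inside $N\times(0,1)$. Pass to temporal gauge, transforming $u$ and $\beta$ accordingly.

*Step 3: a family of fronts.* Put $V=N\times[0,1]$. For maps $\tilde u(x,t,s)$ on $V\times\mathbb R$, consider the relation

$$
(\delta\tilde u+a_t)\big(T_xN\oplus\mathbb R\partial_s\big)=\mathfrak g. \tag{8}
$$

It is open. It is invariant under the diffeomorphisms in (H2), because $a_t$ is independent of $s$ and has no $ds$ component.

Take the 1-jet of $u\exp(s\beta(\partial_t))$, and add $(\beta-\delta u-a_t)|_{TN}$ to its left-trivialized $x$-derivative. This is a formal solution of (8) near $s=0$, holonomic near $t=0$ and $t=1$. Let $\tilde u$ be the genuine solution given by (H2), and put

$$
u_t=\tilde u|_{s=0},\qquad n_t=\tilde u^{-1}\partial_s\tilde u|_{s=0}.
$$

These pairs are fronts for $a_t$, and $u_t$ is arbitrarily close to $u(\cdot,t)$. At both ends they are the fronts of the solution from Step 2.

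*Step 4: filling.* Apply Proposition 4.5 in each shell, and round the breaks at its ends. This gives a regular map on $M$ and proves Theorem 3.1.

For Theorem 3.2, make the approximations in Steps 2 and 3 small enough that $u_t(x)$, read in the original gauge at $(x,t)$, is within $\varepsilon/2$ of $e$. By compactness, there are $\eta>0$ and a partition of $[0,1]$ with the following property. If $t$ and $\tau$ lie in the same subinterval, every element within $\eta$ of $u_\tau(x)$, read in the original gauge at $(x,t)$, is within $3\varepsilon/4$ of $e$.

Each subshell is locally controllable. Apply the second part of Proposition 4.5 to each of them, concatenate, and round. The resulting regular map is within $\varepsilon$ of $e$, and so is its pointwise inverse $h$. ∎

## 5. Controller design

Let $h$ be a singularity-free frame, and let $g_d$ be any $C^2$ curve in $G$, with body velocity $\xi_d$. As kinematic controller, take a bounded smooth map $\xi_u:G\to\mathfrak g$ for which $e$ is an asymptotically stable equilibrium of $\dot g=-g\xi_u(g)$. Denote its basin by $\mathcal B$. The values of $\xi_u$ need not satisfy any constraint.

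We use the sliding vector field of Espindola and Tang (2025), written in the new frame:

$$
\hat g_e=g_d^{-1}g\,h(r),\qquad \varsigma=\dot r-w,\qquad
w=(A^h)^\dagger\big(\xi_u(\hat g_e)-\mathrm{Ad}_{\hat g_e^{-1}}\xi_d+\mathrm{Ad}_{h^{-1}}I^{-1}p\big).
$$

The field $w$ does not depend on $\dot r$. Its covariant derivative $Dw/dt$ along (1) is therefore a function of the state and the reference. Apply the standard unit-vector reaching law

$$
f=-f_0+\frac{Dw}{dt}-k_s\frac{\varsigma}{|\varsigma|},\qquad k_s>\bar d. \tag{9}
$$

**Theorem 5.1 (Tracking).** *Every Filippov solution of (1) and (9) exists for all $t\geq0$. It satisfies $\varsigma=0$ from a time $t_r\le|\varsigma(0)|/(k_s-\bar d)$ onwards. If $\hat g_e(t_r)\in\mathcal B$, then $\hat g_e(t)\to e$ and*

$$
\limsup_{t\to\infty}\operatorname{dist}(g(t),g_d(t))\leq\max_{r\in M}\operatorname{dist}(h(r),e).
$$

*For any initial state with $\hat g_e(0)\in\mathcal B$, this conclusion holds for all sufficiently large $k_s$. Under the hypotheses of Theorem 3.2, the right-hand side can be made arbitrarily small, independently of the reference.*

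**Proof.** The closed loop gives $D\varsigma/dt=-k_s\varsigma/|\varsigma|+d$. Hence $\frac d{dt}|\varsigma|\le-(k_s-\bar d)$ while $\varsigma\ne0$. By (2) and $A^h(A^h)^\dagger=\mathrm{Id}$,

$$
\hat g_e^{-1}\dot{\hat g}_e=-\xi_u(\hat g_e)-A^h\varsigma. \tag{10}
$$

The right-hand side of (10) is bounded. Thus $\hat g_e$, and then $g$, stay in compact sets on bounded time intervals. So do $p=\mathrm{Ad}_g^*\mu$, where $\mu$ is the conserved spatial momentum, and $\dot r=\varsigma+w$. Solutions therefore exist for all $t\ge0$.

After $t_r$, equation (10) is the kinematic closed loop. The bound follows from $g_d^{-1}g=\hat g_eh^{-1}$. Before $t_r$, the speed in (10) is bounded independently of $k_s$, and $t_r\to0$ as $k_s\to\infty$. Since $\mathcal B$ is open, the statement about large gains follows. ∎

**Remark 5.2 (Too few vector fields).** Suppose $A$ is locally controllable and $M$ has $j$ independent vector fields. Add $l=\max(k-j,\,3-m,\,0)$ virtual angles with double-integrator dynamics. The connection pulled back to $M\times\mathbb T^l$ is locally controllable, so Theorems 3.2 and 5.1 apply. These angles play the role of the oscillators of Morin and Samson. For $M=\mathbb T^m$ with $m\geq\max(k,3)$, none is needed.

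**Remark 5.3 (Cost of accuracy).** Suppose $A(r_0)$ is not onto, and $u$ is regular and within a small $\varepsilon$ of $e$. Then the minimum $\sigma$ over $M$ of the $k$-th singular value of $\delta u+A$ satisfies $\sigma\le C\sqrt\varepsilon$, with $C$ independent of $u$.

To see this, take a unit vector $\zeta$ orthogonal to the range of $A(r_0)$. Solve $r'=\sigma(\delta u+A)^\dagger\zeta$ from $r_0$, so that $|r'|\le1$. The curve $y(s)=\log u(r(s))$ satisfies

$$
\langle\zeta,y'\rangle\geq\sigma/2-C_1(s+\varepsilon).
$$

Integrating over $[0,\sqrt\varepsilon]$ and using $|y|=O(\varepsilon)$ gives the bound. Thus high accuracy requires high shape velocities somewhere.

## 6. Application examples

### 6.1 Free-floating robots

Consider a free-floating tree of rigid links with $m\geq3$ revolute joints without stops. Removing the center of mass gives $G=SO(3)$ and $M=\mathbb T^m$. Let $g$ be the attitude of any chosen link, such as the end effector. The mechanical connection is analytic, and $M$ is parallelizable.

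If closed joint motions can produce every attitude, Theorem 3.2 applies. All singularities of the map from joint velocities to angular velocity are then removed by an arbitrarily small shape-dependent rotation of the frame. For an arm on a fixed base, no change of frame of any size achieves this (Gottlieb, 1986).

### 6.2 A spacecraft with three coplanar wheels

Suppose the three wheel axes span only a plane. Then $A$ is constant and has rank two, so every shape is singular. Let $e_1,e_2$ be an orthonormal basis of its range in $\mathfrak{so}(3)\simeq\mathbb R^3$, and put $e_3=e_1\times e_2$. Choose a wheel angle $\phi_j$ whose differential is nonzero on $\ker A$, and set

$$
u=\exp\big(\varepsilon(\cos\phi_j\,e_1+\sin\phi_j\,e_2)^\wedge\big),\qquad 0<\varepsilon<\pi .
$$

Then $\delta u=(u^{-1}e_3-e_3)\,d\phi_j$, whose $e_3$ component is $(\cos\varepsilon-1)\,d\phi_j$. If $(\delta u+A)v=0$, this component gives $d\phi_j(v)=0$. It follows that $Av=0$, and hence $v=0$.

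Thus $h=u^{-1}$ is singularity-free. Theorem 5.1 gives asymptotic attitude error at most $\varepsilon$, for any value of the conserved momentum. This frame is a transverse function of Morin–Samson type, with a physical wheel angle as its phase.

## 7. Conclusions

For a controllable system over a closed connected shape manifold, the only obstruction to a connection of full rank in some body frame is the number of independent vector fields on that manifold. When this obstruction vanishes, local controllability and at least three shape variables allow the change of frame to be arbitrarily small. Static sliding mode tracking with prescribed accuracy then follows.

The results do not cover joint limits or connections with a smaller holonomy group. The differential-drive robot, whose heading is tied to its wheel angles, is of the latter kind. The best conditioning attainable for a given accuracy also remains to be determined.

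## Appendix A. Two-dimensional shape spaces

There is no controllable connection when $m\le1$, since the curvature vanishes. It remains to prove sufficiency in Theorem 3.1 for $m=2$. We may replace $G$ by its universal cover, because regular maps project to regular maps.

### A.1 The case $k=1$

Here $M$ is a torus or a Klein bottle, so it is a circle bundle over a circle with coordinate $t$. Since $dA\not\equiv0$, Stokes' theorem lets us deform the fibration so that $A$ has nonzero period on some fiber.

After adding an exact form, $A$ is nowhere zero along the fibers over a closed interval $J$. Choose a periodic function $y(t)$ with $y'=1$ outside the interior of $J$. Then $A+\Lambda\,dy$ is nowhere zero for large $\Lambda$.

### A.2 The case $k=2$

Now $M=\mathbb T^2$. Choose a basis of $\mathfrak g$ with $[e_1,e_2]=0$ or $[e_1,e_2]=e_2$, and write $A=A_1e_1+A_2e_2$. Controllability implies $dA_1\not\equiv0$.

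Under pullback by the flow of a vector field $X$, the number $P=\int_{\mathbb T^2}A_1(\partial_1)$ has derivative $\int_{\mathbb T^2}dA_1(X,\partial_1)$. We may therefore assume $P\ne0$. For integers $q\to\infty$, the period of $A_1$ on the circle $x\mapsto(qx+t,x)$ is $qP+o(q)$, uniformly in $t$. Thus there are coordinates $(x,t)\in(\mathbb R/\mathbb Z)^2$ in which

$$
w_1(t)=\int_0^1A_1(\partial_x)\,dx\neq0\qquad\text{for all }t .
$$

**Abelian group.** The period $w(t)=\int_0^1A(\partial_x)\,dx\in\mathbb R^2$ never vanishes. We may assume that its values span $\mathbb R^2$. Indeed, if a covector $\lambda\ne0$ annihilates them all, then $\lambda\circ dA\not\equiv0$ by controllability. A small local deformation of some of the circles makes $\lambda(w)$ nonzero on one of them and leaves others unchanged.

Choose a gauge with $A=w(t)\,dx+b(x,t)\,dt$. Let $w^\perp$ be the rotation of $w$ by $\pi/2$. For any $\Lambda$, there is a periodic scalar function $c$ such that $\Lambda w^\perp+cw$ has zero mean. Let $u(t)$ be its primitive. The determinant of $du+A$ is $\Lambda|w|^2+\det(w,b)$, which is positive for large $\Lambda$.

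**Affine group.** The operator $\partial_x-w_1(t)$ is invertible on periodic functions. Its Green's function has constant sign and is bounded away from zero and infinity.

A gauge change along $e_1$ makes $A_1(\partial_x)=w_1(t)$. A further gauge change $\exp(ye_2)$ replaces $A_2$ by $A_2+dy-yA_1$. By the invertibility just noted, we can therefore also arrange $A_2=b(x,t)\,dt$. Then

$$
\Omega_2=(\partial_xb-w_1b)\,dx\wedge dt .
$$

Controllability implies that $b$ is not identically zero on some circle, say $t=0$. On that circle, $z=\partial_xb-w_1b$ is not identically zero either.

Let $\rho(x)>0$. Change coordinates by $(x,t)\mapsto(x,\eta\,\Theta(x,t/\eta))$, where $\Theta(x,\cdot)$ is a smooth family of diffeomorphisms of $\mathbb R$, supported in $[-1,1]$, fixing zero with derivative $\rho(x)$. For small $\eta$, the new circles are $C^1$-close to the old ones, so $w_1$ remains nonzero.

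Repeat the gauge normalization, taking it to be trivial on $t=0$. On that circle, the new coefficient is

$$
b=(\partial_x-w_1)^{-1}(\rho z).
$$

It has no zero if $\rho$ is concentrated enough near a point where $z\ne0$. Replacing $e_2$ by $-e_2$ if necessary, we may assume $b>0$ for all $t$ in a closed interval $J$.

Finally, take

$$
u=\begin{pmatrix}e^{\alpha(t)}&\beta(t)\\0&1\end{pmatrix},\qquad \delta u=(\alpha'e_1+e^{-\alpha}\beta'e_2)\,dt .
$$

Since $w_1\neq0$, this map is regular if $e^{-\alpha}\beta'+b>0$. Choose a periodic $\beta$ such that $\{\beta'\le0\}$ lies in the interior of $J$. Choose a periodic $\alpha$ equal to $\Lambda$ on that set and to $-\Lambda$ outside $J$. For large $\Lambda$, the inequality holds everywhere. This completes the proof of Theorem 3.1. ∎
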